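# Divergence Criteria in Continuous Families: A Short Derivation of Consistency and Influence Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broniatowski and Vajda (2009) established the Fisher consistency and found the influence functions of

**(i)** superdivergence estimators,
**(ii)** subdivergence estimators,
**(iii)** power pseudodistance estimators, and
**(iv)** Rényi pseudodistance estimators.

We derive these results from one tangent inequality and one first-order expansion. Estimators (ii) and (iii) maximize the same kind of criterion under different dominating measures, and (iv) arises from (iii) by rescaling the density. The minimax estimator (i) is handled by comparing two values of its criterion, without differentiating the inner maximizer. No second derivative of the densities is needed at the model.

## 1. BASIC CONCEPTS AND RESULTS

Denote by $\Phi$ the set of strictly convex, twice differentiable functions on $(0,\infty)$ that vanish at $1$. It is closed under the operation $\phi^*(t)=t\phi(1/t)$. It contains the power functions $\phi_\alpha$, $\alpha\in\mathbb R$, determined by $\phi_\alpha'(1)=0$ and $\phi_\alpha''(t)=t^{\alpha-2}$. For any differentiable $F$ we put $F^\#(t)=F(t)-tF'(t)$.

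The model $\mathcal P=\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$ consists of distinct distributions with positive densities $p_\theta$ with respect to a $\sigma$-finite measure $\lambda$. The class $\mathcal P^+\supset\mathcal P$ may contain a further distribution with a positive density. The densities of $P,Q\in\mathcal P^+$ are written $p,q$, and $Q\cdot f=\int f\,dQ$.

An estimator is the value of a functional $T$ at the empirical distribution. It is *Fisher consistent* if $T(P_{\theta_0})=\theta_0$ for every $\theta_0$. Its *influence function* at $Q\in\mathcal P^+$ is
$$
\mathrm{IF}(x;T,Q)=\lim_{\varepsilon\downarrow0}\frac{T(Q_\varepsilon)-T(Q)}{\varepsilon},\qquad Q_\varepsilon=(1-\varepsilon)Q+\varepsilon\delta_x .
$$
Whenever influence functions are discussed, $p_\tau$ is continuously differentiable in $\tau$, and $s_\tau=\nabla_\tau\ln p_\tau$ is a column vector. A dot denotes the Jacobian with respect to $\tau$.

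The main result of Broniatowski and Vajda (2009), cited below as BV, is spread over their Theorems 2.1, 2.2, 2.1.1, 3.1.1, 3.1.5, 3.3.1, 3.3.3 and Corollary 2.2.1. It can be summarized as follows.

**Main Theorem.** *The estimators (i)–(iv) are Fisher consistent. Under the regularity conditions stated below, their influence functions at $P=P_{\theta_0}$ are*
$$
\mathrm{IF}(x;T,P)=(P\cdot hs^{\mathrm t})^{-1}\,[h(x)-P\cdot h],\qquad s=s_{\theta_0},\tag{1}
$$
*with $h$ given by the table.*

| Estimator of order $\alpha$ | $h$ |
|---|---|
| superdivergence | $s$ |
| subdivergence with escort $\theta$ | $(p_\theta/p)^\alpha s$ |
| power pseudodistance | $p^\alpha s$ |
| Rényi pseudodistance | $p^\alpha(s-c)$, where $c=(P\cdot p^\alpha s)/(P\cdot p^\alpha)$ |

Sections 2 and 3 define the estimators and prove the detailed statements. These also cover general $\phi$, the influence functions of (iii) and (iv) outside the model, and the limits as $\alpha\downarrow0$. No result of BV is used. The two tools are proved next.

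Let $F$ be strictly convex and twice differentiable on $(0,\infty)$, and let $\mu$ be a $\sigma$-finite measure equivalent to $\lambda$. For a positive function $f$ put
$$
S(f,Q)=\mu\cdot F^\#(f)+Q\cdot F'(f),\tag{2}
$$
the integrals being assumed finite.

**Theorem 1.1.** *(a) If $Q\in\mathcal P^+$ and $g=dQ/d\mu$, then $S(f,Q)\le S(g,Q)=\mu\cdot F(g)$, with equality iff $f=g$ a.e.*

*(b) If $f_\tau=dP_\tau/d\mu$ and (2) may be differentiated under the integral sign, then the gradient of $S(f_\tau,Q)$ is*
$$
\Psi(Q,\tau)=(Q-P_\tau)\cdot h_\tau,\tag{3}
$$
*with $h_\tau=f_\tau F''(f_\tau)s_\tau$.*

**Proof.** We have $S(f,Q)=\mu\cdot[F(f)+F'(f)(g-f)]$. The bracket is the tangent to $F$ at $f$, evaluated at $g$, which gives (a). Part (b) follows from $(F^\#)'(t)=-tF''(t)$ and $\nabla f_\tau=f_\tau s_\tau$. ∎

Now let $T$ maximize any criterion whose gradient has the form (3), up to a positive factor. Fix $x$ and $Q\in\mathcal P^+$, with $\tau_0=T(Q)$ interior to $\Theta$. The regularity conditions are these.

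**(C1)** Differentiation under the integral sign is valid for the criterion near $\tau_0$, and for $\int p_\tau\,d\lambda$ and $\Psi(Q,\tau)=\int(q-p_\tau)h_\tau\,d\lambda$ at $\tau_0$. Both $h_\tau$ (pointwise) and $P_\tau\cdot h_\tau$ are continuous at $\tau_0$.

**(C2)** The matrix $J=-\dot\Psi(Q,\tau_0)$ is nonsingular.

**(C3)** $T(Q_\varepsilon)\to\tau_0$ as $\varepsilon\downarrow0$.

For $Q\notin\mathcal P$ we also assume that the densities are twice differentiable, and that $Q\cdot h_\tau$ and $P_\tau\cdot h_\tau$ may each be differentiated under the integral sign. These conditions spell out the interchanges and inversions made in BV. Condition (C3) follows from their assumption that the influence function exists.

**Theorem 1.2.** *Under (C1)–(C3) the influence function exists, and*
$$
\mathrm{IF}(x;T,Q)=J^{-1}[h_{\tau_0}(x)-P_{\tau_0}\cdot h_{\tau_0}],\qquad
J=P_{\tau_0}\cdot h_{\tau_0}s_{\tau_0}^{\mathrm t}-(Q-P_{\tau_0})\cdot\dot h_{\tau_0}.\tag{4}
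$$
*If $Q=P_{\tau_0}$, the last term is absent, $h_\tau$ need not be differentiable, and (4) becomes (1).*

**Proof.** The formula for $J$ is the product rule applied to $(q-p_\tau)h_\tau$. If $q=p_{\tau_0}$, the first factor vanishes at $\tau_0$, so continuity of the second is enough.

Since $\Psi(Q,\tau_0)=0$, we have, as $(\varepsilon,\tau)\to(0,\tau_0)$,
$$
\begin{aligned}
\Psi(Q_\varepsilon,\tau)&=(1-\varepsilon)\Psi(Q,\tau)+\varepsilon\Psi(\delta_x,\tau)\\
&=-J(\tau-\tau_0)+\varepsilon\Psi(\delta_x,\tau_0)+o(\varepsilon+|\tau-\tau_0|).
\end{aligned}\tag{5}
$$
The left side vanishes at $\tau=T(Q_\varepsilon)$. This gives first $T(Q_\varepsilon)-\tau_0=O(\varepsilon)$, and then (4). ∎

**Remark 1.1.** Both tools are classical. Up to sign, (2) is the separable Bregman score; see Dawid, Musio and Ventura (2016) for it and its gradient. Theorem 1.2 is the usual linearization of an $M$-estimator, and the form of $J$ at the model is found in Hampel et al. (1986). The contribution here is the reduction of the whole Main Theorem to these two facts, above all in Subsection 2.2, where the $M$-estimator formula does not apply directly.

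## 2. SUBDIVERGENCES AND SUPERDIVERGENCES

Fix $\phi\in\Phi$ and write $\ell=p_\theta/p_\tau$. As in BV, the functions $\phi'(\ell)$ and $\phi^\#(\ell)$ are assumed integrable under every member of $\mathcal P$. The subdivergence and the superdivergence are
$$
\underline D_\tau(\theta,Q)=P_\theta\cdot\phi'(\ell)+Q\cdot\phi^\#(\ell),\qquad
\overline D(\theta,Q)=\sup_\tau\underline D_\tau(\theta,Q).
$$
They define the functionals
$$
\tilde T_\theta(Q)=\operatorname*{argmax}_\tau\underline D_\tau(\theta,Q),\qquad
T(Q)=\operatorname*{argmin}_\theta\overline D(\theta,Q).
$$
The first, in which $\theta$ is called the escort, is due to Broniatowski and Keziou (2009). The second is due to Liese and Vajda (2006) and Broniatowski and Keziou (2006).

For $F=\phi^*$ we have $F'(t)=\phi^\#(1/t)$ and $F^\#(t)=\phi'(1/t)$. Hence the escort is simply a choice of dominating measure:
$$
\underline D_\tau(\theta,Q)=S(dP_\tau/d\mu,\,Q)\qquad\text{for }F=\phi^*,\ \mu=P_\theta.\tag{6}
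$$
Moreover, $\phi'(1)+\phi^\#(1)=0$, so for every $Q$
$$
\underline D_\theta(\theta,Q)=0.\tag{7}
$$

**Theorem 2.1.** *For every $\phi\in\Phi$, the functionals $\tilde T_\theta$ and $T$ are Fisher consistent. If $Q\in\mathcal P$, then $\overline D(\theta,Q)$ equals the divergence $D_\phi(P_\theta,Q)=Q\cdot\phi(p_\theta/q)$.*

**Proof.** Let $Q=P_{\theta_0}$. By (6) and Theorem 1.1(a), the only maximizer is $\tau=\theta_0$, and the maximum is $P_\theta\cdot\phi^*(q/p_\theta)=D_\phi(P_\theta,Q)$. By (7), this maximum is zero for $\theta=\theta_0$ and positive otherwise. ∎

In the next two subsections $Q=P_{\theta_0}$ and $I=Q\cdot s_{\theta_0}s_{\theta_0}^{\mathrm t}$. We take $\phi''$ continuous with $\phi''(1)=1$, which covers every power function $\phi_\alpha$.

### 2.1 Subdivergence estimators

**Theorem 2.1.1.** *Under (C1)–(C3), the influence function of $\tilde T_\theta$ is (1) with $h=h_{\theta,\theta_0}$, where*
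$$
h_{\theta,\tau}=\ell^2\phi''(\ell)\,s_\tau .
$$
*For $\phi=\phi_\alpha$ this is $\ell^\alpha s_\tau$. If $\theta=\theta_0$ or $\phi=\phi_0$, the influence function is $I^{-1}s_{\theta_0}(x)$.*

**Proof.** For $F=\phi^*$ and $f=1/\ell$ we have $fF''(f)=\ell^2\phi''(\ell)$. Apply Theorems 1.1(b) and 1.2 to (6). In the two special cases $h=s_{\theta_0}$, and $Q\cdot s_{\theta_0}=0$. ∎

**Remark 2.1.1.** A close relation between these estimators and those of Basu et al. (1998) was pointed out by Al Mohamad (2015, Section 5). Identity (6) is the form of that relation used here.

### 2.2 Superdivergence estimators

The escort now varies, so we write $\Psi_\theta$ for (3) with $h_{\theta,\tau}$. We read (C1) in the pair $(\theta,\tau)$ at $(\theta_0,\theta_0)$. Condition (C2) says that $I$ is nonsingular. Condition (C3) applies to both optimizations:
$$
T(Q_\varepsilon)\to\theta_0,\qquad \tilde T_\theta(Q_\varepsilon)\to\theta_0\qquad\text{as }(\varepsilon,\theta)\to(0,\theta_0).\tag{8}
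$$

**Theorem 2.2.1.** *Under these conditions, $\mathrm{IF}(x;T,P_{\theta_0})=I^{-1}s_{\theta_0}(x)$.*

**Proof.** Put
$$
m=\theta_0+\varepsilon I^{-1}s_{\theta_0}(x),\qquad \|v\|^2=v^{\mathrm t}Iv,\qquad r=\varepsilon+\|\theta-m\|+\|\tau-m\|.
$$
We must show that $T(Q_\varepsilon)=m+o(\varepsilon)$.

At $(\theta_0,\theta_0)$ the function $h_{\theta,\tau}$ is continuous and equals $s_{\theta_0}$. So the integral $\int(p_{\theta_0}-p_\tau)h_{\theta,\tau}\,d\lambda$ has there the derivative $-I$ in $\tau$ and $0$ in $\theta$. Expansion (5) therefore reads
$$
\Psi_\theta(Q_\varepsilon,\tau)=I(m-\tau)+o(r)\qquad\text{as }r\to0.
$$
Thus the function $t\mapsto\underline D_t(\theta,Q_\varepsilon)+\frac12\|t-m\|^2$ has gradient $o(r)$ uniformly on the segment from $\theta$ to $\tau$, whose length is $O(r)$. By (7) and the mean value theorem,
$$
\underline D_\tau(\theta,Q_\varepsilon)=\tfrac12\|\theta-m\|^2-\tfrac12\|\tau-m\|^2+o(r^2).\tag{9}
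$$

Now take $\theta=T(Q_\varepsilon)$ and $\tau=\tilde T_m(Q_\varepsilon)$, so that $r\to0$ by (8). By the definitions of these two points,
$$
\underline D_m(\theta,Q_\varepsilon)\le\overline D(\theta,Q_\varepsilon)\le\overline D(m,Q_\varepsilon)=\underline D_\tau(m,Q_\varepsilon).
$$
Applying (9) to both ends gives $\|\theta-m\|^2+\|\tau-m\|^2=o(r^2)$. Hence $r=\varepsilon+o(r)$, and $\|\theta-m\|=o(\varepsilon)$. ∎

**Remark 2.2.1.** For $\phi_\alpha$ with $0<\alpha<1$, this is Corollary 2.2.1 of BV. They differentiate the inner maximizer to obtain an estimating equation for $T$. They then apply the $M$-estimator formula, although that equation is not linear in $Q$. Toma and Broniatowski (2011, Proposition 3) treat general $\phi$, assuming second derivatives of the criterion in both parameters.

The closest precedent for the argument above is Broniatowski (2014). For exponential families, he combines (7) with a Hessian computation at the maximum likelihood estimate. Comparing with the explicit point $m$ requires neither that estimate nor the Hessian, and is not tied to exponential families.

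The next remark and example are not needed for the proof. They concern the second limit in (8), which BV use tacitly when they replace the inner maximizer by $\theta_0$. In both, $\phi=\phi_\alpha$ with $0<\alpha<1$, so that
$$
\underline D_\tau(\theta,Q_\varepsilon)=\frac1{\alpha(1-\alpha)}-\frac1{1-\alpha}\int p_\theta^\alpha p_\tau^{1-\alpha}d\lambda-\frac1\alpha Q_\varepsilon\cdot\ell^\alpha.\tag{10}
$$

**Remark 2.2.2.** Suppose that $P_\tau\to P_{\theta_0}$ in total variation forces $\tau\to\theta_0$, as in the normal and Pareto families studied in BV. Then any maximizers $\tau=\tilde T_\theta(Q_\varepsilon)$ satisfy the second limit in (8). Indeed, (7) and (10) give
$$
0\le\underline D_\tau(\theta,Q_\varepsilon)\le(1-\varepsilon)\underline D_\tau(\theta,Q)+\frac{\varepsilon}{\alpha(1-\alpha)},
$$
while $D_\phi(P_\theta,Q)\to0$ by Fatou's lemma. With $u=p_\theta/q$, it follows that
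$$
0\le Q\cdot[\phi(u)-\phi(\ell)-\phi'(\ell)(u-\ell)]=D_\phi(P_\theta,Q)-\underline D_\tau(\theta,Q)\to0 .
$$
So every sequence $(\varepsilon,\theta)\to(0,\theta_0)$ has a subsequence along which the bracket tends to zero a.e. The bracket increases strictly as $\ell$ moves away from $u$, and $u\to1$. Hence $\ell\to1$ and $p_\tau\to q$ a.e., and Scheffé's lemma gives convergence in total variation.

**Example 2.2.1: The second limit in (8) cannot be dropped.** Let $\Theta=(-1,1)\cup(2,\infty)$, $\theta_0=0$ and $x=2$. Put $P_\tau=N(\tau,1)$ for $|\tau|<1$, and
$$
P_\tau=(1-\tau^{-1})N(0,1)+\tau^{-1}N(2,e^{-2\tau})\qquad\text{for }\tau>2.
$$
As $\tau\to\infty$, we have $p_\tau\to q$ a.e. and in $L_1$, with $p_\tau\ge q/2$ and $p_\tau(2)\to\infty$. Passing to the limit in (10) gives
$$
\overline D(\theta,Q_\varepsilon)\ge(1-\varepsilon)D_\phi(P_\theta,Q)+\varepsilon/\alpha.
$$
The tangent inequality for $\phi^*$, evaluated at $1-\varepsilon$, and the bound $\phi^\#\le1/\alpha$ give $\overline D(0,Q_\varepsilon)\le\phi^*(1-\varepsilon)+\varepsilon/\alpha$. Any minimizer $\theta$ therefore satisfies
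$$
(1-\varepsilon)D_\phi(P_\theta,Q)\le\phi^*(1-\varepsilon)\sim\varepsilon^2/2 .
$$
Since $D_\phi(P_\theta,Q)\sim\theta^2/2$ near zero, the influence function cannot take the value $I^{-1}s_0(2)=2$.

## 3. DECOMPOSABLE PSEUDODISTANCES

As in BV, assume that for some $\beta>0$ the functions $p^\beta$, $q^\beta$ and $\ln p$ are $Q$-integrable for all $P\in\mathcal P$ and $Q\in\mathcal P^+$. Then $\ln q$ is also $Q$-integrable, because $\ln p+1-p/q\le\ln q\le q^\beta/\beta$.

For $0<\alpha\le\beta$ put $A=Q\cdot p^\alpha$, $B=P\cdot p^\alpha$ and $C=Q\cdot q^\alpha$. The power and Rényi pseudodistances are
$$
\mathfrak D_\alpha(P,Q)=\frac{B}{1+\alpha}+\frac{C}{\alpha(1+\alpha)}-\frac A\alpha,\qquad
\mathfrak R_\alpha(P,Q)=\frac{\ln B}{1+\alpha}+\frac{\ln C}{\alpha(1+\alpha)}-\frac{\ln A}\alpha .
$$
For $\alpha=0$ both are defined as $Q\cdot\ln q-Q\cdot\ln p$.

These formulas display the decomposability: the density $q$ is needed only in a term free of $P$. The estimators minimize the remaining terms over $P=P_\tau$, which makes sense also for empirical and contaminated $Q$.

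### 3.1 Power pseudodistance estimators

**Theorem 3.1.1.** *Let $0\le\alpha\le\beta$. Then $\mathfrak D_\alpha(P,Q)\ge0$, with equality iff $P=Q$, so the estimator is Fisher consistent. Under (C1)–(C3), its influence function at $Q\in\mathcal P^+$ is (4) with*
$$
h_\tau=p_\tau^\alpha s_\tau,\qquad \dot h_\tau=p_\tau^\alpha(\alpha s_\tau s_\tau^{\mathrm t}+\dot s_\tau).
$$

**Proof.** Take $\mu=\lambda$ and $F(t)=t^{1+\alpha}/(\alpha(1+\alpha))$, or $F(t)=t\ln t-t$ if $\alpha=0$. Then $\mathfrak D_\alpha(P,Q)=S(q,Q)-S(p,Q)$ and $tF''(t)=t^\alpha$. Apply Theorems 1.1 and 1.2. ∎

These estimators and their influence functions go back to Basu et al. (1998).

### 3.2 Rényi pseudodistance estimators

**Theorem 3.2.1.** *Let $0<\alpha\le\beta$. Then $\mathfrak R_\alpha(P,Q)\ge0$, with equality iff $P=Q$, so the estimator is Fisher consistent. As $\alpha\downarrow0$, both $\mathfrak R_\alpha(P,Q)$ and $\mathfrak D_\alpha(P,Q)$ tend to $Q\cdot\ln(q/p)$.*

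**Proof.** Theorem 1.1(a) does not require $f$ to be a probability density. With the preceding $F$ and $f=(A/B)p$, it reads $A^{1+\alpha}/B^\alpha\le C$, that is, $\mathfrak R_\alpha\ge0$. Equality means $(A/B)p=q$ a.e., which holds iff $P=Q$.

As $\alpha\downarrow0$, the quotient $(t^\alpha-1)/\alpha$ decreases to $\ln t$. By monotone convergence,
$$
A=1+\alpha\,Q\cdot\ln p+o(\alpha),\qquad B=1+O(\alpha),\qquad C=1+\alpha\,Q\cdot\ln q+o(\alpha).
$$
Substitution gives both limits. ∎

**Theorem 3.2.2.** *Under (C1)–(C3), the influence function of the Rényi estimator at $Q\in\mathcal P^+$ is $J^{-1}h_{\tau_0}(x)$, where*
$$
h_\tau=p_\tau^\alpha(s_\tau-c_\tau),\qquad c_\tau=\frac{P_\tau\cdot p_\tau^\alpha s_\tau}{P_\tau\cdot p_\tau^\alpha}.
$$
*With $p,s,c$ evaluated at $\tau_0$, the matrix at the model is $J=P_{\tau_0}\cdot p^\alpha(s-c)(s-c)^{\mathrm t}$. Whenever $Q\cdot h_\tau$ may be differentiated under the integral sign, in the model or outside it,*
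$$
J=-Q\cdot p^\alpha\big[\dot s-\dot c+\alpha(s-c)(s-c)^{\mathrm t}\big].\tag{11}
$$

**Proof.** The estimator maximizes $AB^{-\alpha/(1+\alpha)}$, whose gradient is $\alpha B^{-\alpha/(1+\alpha)}\,Q\cdot h_\tau$. Since $P_\tau\cdot h_\tau=0$, this is a positive multiple of (3), and Theorem 1.2 applies. It gives $J=Q\cdot h_{\tau_0}s^{\mathrm t}$ at the model. In general,
$$
J=-Q\cdot\dot h_{\tau_0}=-Q\cdot[p^\alpha(\dot s-\dot c)+\alpha h_{\tau_0}s^{\mathrm t}].
$$
Because $Q\cdot h_{\tau_0}=0$, we may replace $s^{\mathrm t}$ by $(s-c)^{\mathrm t}$ in both expressions. ∎

**Remark 3.2.1.** BV take this criterion from Vajda (2008). It also appears in Jones et al. (2001) and Fujisawa and Eguchi (2008). The passage from the power criterion to the Rényi criterion by rescaling the density is taken from Kanamori and Fujisawa (2015).

**Remark 3.2.2.** Theorem 3.3.3 of BV needs two corrections. It prints $p(x)$ in place of $p^\alpha(x)$ in $h$, and $-\alpha p^\alpha$ in place of $+\alpha$ inside the bracket of (11). At the model, Theorem 3.2.2 agrees with Broniatowski, Toma and Vajda (2012, Theorem 5). It also reproduces BV's own normal example, as shown next.

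### 3.3 Applications in the normal family

**Example 3.3.1: Estimators of scale.** Let $P_\sigma=N(0,\sigma^2)$, $z=x/\sigma$ and $v=1/(1+\alpha)$. The score is $(z^2-1)/\sigma$. The weight $p_\sigma^\alpha$ equals $e^{-\alpha z^2/2}$ up to a constant that cancels in (1). This weight turns the law of $z$ into $\sqrt v\,N(0,v)$, so only the second and fourth moments $v$ and $3v^2$ are needed. Wherever (C3) holds, (1) gives
$$
\mathrm{IF}_{\text{power}}(x)=\sigma\,\frac{(z^2-1)e^{-\alpha z^2/2}+\alpha v^{3/2}}{(2+\alpha^2)\,v^{5/2}},\qquad
\mathrm{IF}_{\text{Rényi}}(x)=\sigma\,\frac{(z^2-v)e^{-\alpha z^2/2}}{2\,v^{5/2}} .
$$
These are the curves of Examples 3.2.2 and 3.4.2 in BV. For $\alpha>0$ both are bounded, and only the second tends to zero as $|x|\to\infty$.
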